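# Pursuit Games with Many Exploring Agents: The Dilute Capture Law and a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two large populations of Boltzmann-exploring agents, such as hunters and prey, on a torus of dimension two or three. The agents move in continuous time, observe the whole history, and leave the game when they touch an opponent. Terminal rewards are smooth and nowhere zero. At every inverse temperature $\beta$ and sufficiently low density, we prove that all equilibria converge, as the number of agents grows, to a forward-backward system of occupancy measures with an explicit capture rate. We then ask how accurate this system is for policies that satisfy the equilibrium equations up to a mean squared residual $\varepsilon$. For constant rewards and uniform populations of equal size, the answer has a sharp transition. The error is $O(\sqrt\varepsilon)$ when $\beta^2$ times the hunter's prize times the prey's loss is below $\pi^2/2$. Above this value the square-root bound is false, and we determine the exact exponent in the low-density limit.

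## 1 Introduction

An exploring agent favours good actions without always taking the best one. Etesami and Straehle [1] describe a group of such agents by a Markov game in which each policy is a Boltzmann distribution of the agent's Q-function. Their main test case is pursuit. Because the joint state is very large, they also propose a reduced model, in which an agent sees its opponents only through their occupancy measures. The interaction term of that model is chosen by hand, and continuous state spaces are left open.

Two questions arise. First, which reduced model do the agents actually follow? A prey dodges the hunter next to it, and an occupancy measure does not record this reaction. Second, a computed or learned policy satisfies the equilibrium equations only approximately. What does a small residual along the played trajectories guarantee?

We answer both questions for a continuous, dilute version of the game. Pursuit turns out to differ from mutual avoidance and from rendezvous. A hunter and its prey steer in the same direction, and a change in their prospects after a rare, long chase can have a large effect on earlier play. At low temperature this amplification is unbounded in mean square.

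**Contributions:** All results concern the model of Section 3.

- We prove that equilibria exist for every number of agents (Theorem 1).
- At every temperature and sufficiently low density, all equilibria converge to one occupancy system, which a forward-backward iteration solves (Theorems 2 and 3). Its contact rate is that of non-reacting walkers multiplied by $(1-e^{-s})/s$, where $s$ is $\beta$ times the sum of the two agents' values.
- In the same regime, a residual $\varepsilon$ causes an error $O(\varepsilon^{1/q})$ for every $q\ge2$ that satisfies an explicit inequality. The density threshold depends on $q$ (Theorem 3).
- For homogeneous data this inequality is sharp, apart from the case of equality (Theorem 4). This gives the critical value $\pi^2/2$.

## 2 Related Works

The equilibrium of [1] is a logit quantal response equilibrium [2]. The convergence results in [1] require rewards that shrink with the horizon and with the number of agents. Even for one agent, the Boltzmann operator need not be a contraction [3]. Here the size of the rewards is unrestricted.

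Mean field games [4] justify occupancy descriptions when each pair interacts weakly. Convergence of closed-loop equilibria in that regime is proved in [5, 6]. Cardaliaguet [7] obtains local couplings from interactions whose range shrinks slowly, and [8] constructs approximate equilibria for moderate interactions. In these works no single opponent matters. In our game a single encounter decides the payoff.

For Brownian particles that make no decisions, Smoluchowski's contact rate is derived in [9, 10, 11]. The laws of the free trajectories are then known in advance. Our drifts are unknown, unbounded in the limit, and may depend on all agents.

Several ideas in the proofs are borrowed. We compare with an approximate value along the true trajectories, as in [5]. Pair correctors appear in [11], and spreading a hard core into a soft potential goes back to Dyson [12]. Convex functions are used to compare martingales in [13]. The mixed powers in Lemmas 4 and 6 are modelled on the Bellman function of Nazarov and Treil [14]. Exponential moments of exit times give counterexamples for quadratic backward equations in [15]. The existence proof follows the truncation and regularity strategy of [16].

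## 3 Preliminaries

**The game:** Let $d\in\{2,3\}$ and fix a horizon $T$. Agent $i\in\{1,\dots,M\}$ has a population $\theta_i\in\{1,2\}$ and a position $X_i(t)$ on the unit torus $\mathbb T^d$. The pairs $(\theta_i,X_i(0))$ are independent, with a smooth density $m^0_\theta(x)$.

Let $G(x)=\frac1{2\pi}\log\frac1{|x|}$ if $d=2$, and $G(x)=\frac1{4\pi|x|}$ if $d=3$. The contact distance $\eta$ is defined by $G(\eta)=M/a$. We call $a>0$ the *density*. In this scaling the probability of contact stays of order one as $M\to\infty$.

Whenever two agents of different populations, both still in the game, are within distance $\eta$, both are removed. Let $\tau_i$ be the removal time of agent $i$. Its payoff is
$$\xi_i=g_{\theta_i}(X_i(T))\,1\{\tau_i>T\},$$
where $g_1,g_2$ are smooth and nowhere zero. A population with $g>0$ avoids contact, and one with $g<0$ seeks it. Pursuit is the case $g_1<0<g_2$.

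**Policies:** Let $P_0$ be the law under which the $X_i$ are independent Brownian motions. Paths continue after removal but no longer interact. A *profile* is a law $P$ with the same initial distribution and finite relative entropy with respect to $P_0$. Under $P$,
$$dX_i=\alpha_i\,dt+dW_i,\qquad \mathrm{KL}(P\|P_0)=\tfrac12\sum_i\mathbb E\int_0^T|\alpha_i|^2dt,$$
where $W$ is a Brownian motion [17, Theorem 2]. The policy $\alpha_i$ may depend on the whole history. The value $V_i(t)=\mathbb E[\xi_i\mid\mathcal F_t]$ has a representation $dV_i=\sum_jZ_{ij}\cdot dW_j$ [18, Theorem III.5.24]. For Markov policies, $Z_{ij}=\nabla_{x_j}V_i$.

**Exploration:** Tilting a Gaussian step by the Boltzmann factor $e^{\beta Q_i}$ shifts its mean by $\beta Z_{ii}\,dt$, to first order. We therefore define the *residual* of a profile by
$$\operatorname{res}(P)=\frac1M\sum_i\mathbb E\int_0^T|\alpha_i-\beta Z_{ii}|^2dt,\tag{1}$$
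and call $P$ an *equilibrium* if its residual is zero. As in the main model of [1], values are plain expectations without an entropy bonus.

**Theorem 1.** *An equilibrium exists for every $M$, $a$ and $\beta$.*

## 4 Pursuit with Exploration Strategies

### 4.1 One encounter

The following calculation motivates the limit. Suppose two nearby opponents have values $v_1,v_2$ if they separate, and let $w(x)$ be their probability of contact from relative position $x$. Their current values are $v_1(1-w)$ and $v_2(1-w)$. With $s=\beta(v_1+v_2)$, their relative drift is $-s\nabla w$, so $\Delta w=s|\nabla w|^2$. Thus $e^{-sw}$ is harmonic. If $h$ is the contact probability of non-reacting walkers, then $w=F(h,s)$, where
$$F(h,s)=-\frac1s\log\big(1-(1-e^{-s})h\big),\qquad F_h(0,s)=\Phi(s):=\frac{1-e^{-s}}s.\tag{2}$$
These functions are smooth across $s=0$. We have $F(0,s)=0$, $F(1,s)=1$, $F_h>0$ and $F_{hh}=sF_h^2$.

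### 4.2 The occupancy system

Writing $\bar\theta$ for the other population, consider
$$\begin{aligned}
&\partial_tu_\theta+\tfrac12\Delta u_\theta+\beta|\nabla u_\theta|^2=\rho_\theta u_\theta, &&u_\theta(T)=g_\theta,\\
&\partial_tm_\theta-\tfrac12\Delta m_\theta+\beta\operatorname{div}(m_\theta\nabla u_\theta)=-\rho_\theta m_\theta,\quad &&m_\theta(0)=m_\theta^0,\\
&\rho_\theta=a\,\Phi\big(\beta(u_1+u_2)\big)\,m_{\bar\theta}.
\end{aligned}\tag{3}$$
The *forward-backward iteration* starts from $\rho=0$. It solves the first equation backward, solves the second forward, updates $\rho$ by the third, and repeats. Let $u^0$ solve the first equation with $\rho=0$.

**Theorem 2.** *For every $\beta$ and all sufficiently small $a$, the iteration converges geometrically to a classical solution of (3), and $\|u-u^0\|_\infty=O(a)$.*

Let $q\ge2$ and $p=q/(q-1)$. Call $q$ *admissible* for a pair of numbers $(v_1,v_2)$ if
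$$\beta^2\big[\,p(p-1)(v_1-v_2)^2-p\,(v_1+v_2)^2\,\big]<4\pi^2.\tag{4}$$
On any bounded set of pairs, all large $q$ are admissible. The value $q=2$ is admissible exactly when $-\beta^2v_1v_2<\pi^2/2$.

**Theorem 3.** *Let $q\ge2$ be admissible for $(u_1^0,u_2^0)(t,x)$ at every $(t,x)$. There are $a_0>0$ and $C$, depending only on $q,\beta,T,g,m^0$, with the following property. Let $a\le a_0$, and let $(P_M)$ be profiles with $\limsup_M\operatorname{res}(P_M)\le\varepsilon\le1$. Then for all $t$, $\theta$ and continuous $\psi$ with $|\psi|\le1$,*
$$\limsup_{M\to\infty}\mathbb E\Big|\frac1M\sum_{i:\theta_i=\theta}1\{\tau_i>t\}\psi(X_i(t))-\int\psi\,m_\theta(t)\,dx\Big|\le C\varepsilon^{1/q},$$
$$\limsup_{M\to\infty}\frac1M\sum_i\mathbb E\big|V_i(t)-1\{\tau_i>t\}u_{\theta_i}(t,X_i(t))\big|\le C\varepsilon^{1/q}.$$
*In particular, at every temperature and sufficiently low density, every sequence of equilibria converges to the solution of Theorem 2.*

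## 5 Special Setting

Take constant rewards and $m_1^0=m_2^0=\frac12$. Then $u^0=g$, and the limiting fraction of agents that make contact in equilibrium is
$$\tfrac12aT\,\Phi\big(\beta(g_1+g_2)\big)+O(a^2).$$
The coefficient decays only like $1/\beta$ if the prey has more at stake. It grows exponentially in $\beta$ if the hunter has more at stake. The next result shows that condition (4) is intrinsic to the game.

**Theorem 4.** *In this setting, let $q>2$ and suppose the left side of (4) at $(g_1,g_2)$ exceeds $4\pi^2$. For every sufficiently small $a$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$, some profiles $(P_M)$ satisfy*
$$\limsup_M\operatorname{res}(P_M)\le\varepsilon,\qquad \liminf_M\frac1M\sum_iP_M(\tau_i>T)\ge m_1(T)+m_2(T)+c\,\varepsilon^{1/q}.$$

Together, Theorems 3 and 4 give two regimes at low density.

- If $-\beta^2g_1g_2<\pi^2/2$, the error is $O(\sqrt\varepsilon)$. This includes avoidance and rendezvous at every temperature.
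- If $-\beta^2g_1g_2>\pi^2/2$, let $p_*\in(1,2)$ give equality in (4), and put $\gamma_*=1-1/p_*<\frac12$. For each $\gamma<\gamma_*$, the bound $O(\varepsilon^\gamma)$ holds for all small $a$. For each $\gamma>\gamma_*$, it fails for all small $a$.

When $g_2=-g_1=g$, we have $p_*(p_*-1)=\pi^2/(\beta g)^2$. Hence $\gamma_*\sim\pi^2/(\beta g)^2$ as $\beta\to\infty$.

## 6 Discussion

In the dilute regime the full game determines the interaction term of the occupancy model. This term is linear in the opponents' occupancy, as proposed in [1], but its weight depends on both agents' values. In pursuit at low temperature, the residual along played trajectories is a weak certificate of accuracy.

We do not treat high density, the lattice game, or values with an entropy bonus. We give no rate in $M$, and equality in (4) remains open.

## Supplementary Materials

### Notation

Multiplying $g,V,u$ by $\beta$, we assume $\beta=1$. Fix $q\ge2$ and a large constant $B$, and assume $aB\le1$. Constants $c,C$ do not depend on $M$, $a$, $B$ or the lengths $r,\ell$ below, unless a subscript shows otherwise. We consider profiles with
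$$\frac1M\sum_i\mathbb E\int_0^T|\alpha_i|^2dt=O(1).\tag{5}$$
This follows from a bounded residual, because each $V_i$ is a bounded martingale.

We use two lengths $r<\ell<\frac14$, with $1/r$ an integer. Limits are taken in the order $M\to\infty$, $r\to0$, $\ell\to0$. A random quantity is $o(1)$ if its expected absolute value vanishes in this iterated limit. It is $o_M(1)$ if the first limit suffices.

**The hitting function.** Let $U$ be a smooth radial probability density supported in $\{\frac12\le|x|\le1\}$, and put $U_\ell=\ell^{-d}U(\cdot/\ell)$. Let $H$ be the multiple of $G-G*U_\ell$ that equals $1$ at $|x|=\eta$. By Newton's theorem, $H$ decreases radially and vanishes for $|x|\ge\ell$. For $|x|\ge\eta$,
$$\Delta H=\frac{a_M}MU_\ell,\qquad H+|\nabla H|\le\frac{Ca}M|x|^{1-d},\qquad a_M\to a.$$
Put $r_1=M^{-9/(5(d-1))}$. Then $H=O(M^{-1/10})$ for $|x|\ge r_1$, and $|\nabla H|\ge caM^{4/5}$ for $\eta\le|x|\le r_1$.

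**Active agents.** Choose a dyadic $r_0$ with $Mr_0^{d-1/2}\asymp M^{1/100}$. A *crowd* is a set of one of three kinds:

1. three agents in a closed ball of radius $r_1$;
2. $\lceil M\varrho^{d-1/2}\rceil$ agents in a closed ball of dyadic radius $\varrho\in[r_0,r]$;
3. $\lceil BMr^d\rceil$ agents in one closed cube of the grid of mesh $r$.

All agents start *active*. Two active opponents that touch at a positive time leave *regularly*. Whenever active agents form a crowd, we *retire* them, taking crowds in a fixed order until none remains. An active agent that is removed from the game in any other way is also retired. Retirement is only bookkeeping and does not alter the game. Let $\mathsf b$ be the fraction of agents ever retired.

Let $\mu_{\theta,t}$ put mass $1/M$ at each active agent of population $\theta$. Set $\mu_t=\mu_{1,t}+\mu_{2,t}$ and $e_\theta=U_\ell*(\mu_\theta-m_\theta)$. The third rule gives
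$$U_\ell*\mu_t\le CB,\qquad \int f\,d\mu_t\le CB\int f\,dx+o(1),\tag{6}$$
for nonnegative $f$ whose modulus of continuity does not depend on $M$ or $r$.

**Pairs.** In an expression indexed by $i$, functions of $(t,x)$ are evaluated at $(t,X_i)$. Write $v_i=u_{\theta_i}(t,X_i)$. For active opponents $i,j$, put
$$H_{ij}=H(X_i-X_j),\quad N_{ij}=\nabla H(X_i-X_j),\quad w_{ij}=F(H_{ij},v_i+v_j).$$
These quantities are zero for all other pairs. Let $\Omega_i=\sum_jw_{ij}$.

An active agent has at most one active opponent within distance $r_1$. We call it the *partner* $i'$. Let $I_i$ indicate that a partner exists, and omit terms involving $i'$ otherwise. At most $n_0=O(M^{1/100})$ active agents lie within $r_0$ of $X_i$. Summing over dyadic shells gives the deterministic bound
$$\sum_{j\ne i'}H_{ij}+\sum_{j:|X_i-X_j|>r_0}|N_{ij}|\le C(n_0M^{-1/10}+r^{1/2}+\ell)=o(1).\tag{7}$$
Set
$$K_i=|N_{ii'}|,\qquad S_i=I_i+\sum_{j\ne i'}(H_{ij}+|N_{ij}|),\qquad [\![f]\!]=\frac1M\sum_i\int_0^T1\{i\text{ active}\}f_i\,dt.$$

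**Errors.** For active $i$, define
$$\delta_i=\alpha_i-\nabla u_{\theta_i}+v_iF_hN_{ii'},\qquad \gamma_i=\alpha_i-Z_{ii},\qquad y_i=\frac{V_i}{v_i}-1+\Omega_i,$$
where $F_h$ is evaluated at the pair $(i,i')$. The $y_i$ are bounded, since $|u_\theta|$ is bounded below (see the proof of Theorem 2). Let $z_i=(z_{ij})_j$ be the coefficient of $dW$ in $dy_i$. Let $D_i(t)$ be the integral of $|\delta_i|^2$ over the active times up to $t$, and put
$$\mathsf D=\frac1M\sum_i\min\{D_i(T)^{q/2},D_i(T)\}.$$

### Auxiliary results

**Lemma 1.** *The fraction of agents retired in crowds of the first two kinds is $o(1)$. So is the fraction that have a partner at time $t$, uniformly in deterministic $t$.*

*Proof.* Under $P_0$, an agent visits a given ball of radius $3\varrho$ during a given time interval of length $\varrho^2$ with probability at most $C\varrho^d$. Indeed, after a visit it ends the interval within $C\varrho$ of the ball with probability at least $\frac12$, and its position has bounded density. Covering space and time, $n$ given agents ever lie in a common ball of radius $\varrho$ with probability at most $C\varrho^{-d-2}(C\varrho^d)^n$.

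Say that a set *qualifies* if it ever forms a crowd of the first two kinds, or is a pair within $r_1$ at time $t$. Let $Y$ be the largest total size of a disjoint family of qualifying sets. Disjoint sets are independent under $P_0$, so
$$\begin{aligned}\log\mathbb E_0\,r^{-Y/4}&\le\sum_Ar^{-|A|/4}P_0(A\text{ qualifies})\\&\le C_r(M^3r_1^{2d-2}+M^2r_1^d)+\sum_\varrho C\varrho^{-d-2}(Cr^{1/4})^{M\varrho^{d-1/2}}.\end{aligned}$$
For small fixed $r$ this is $o(M)$. The entropy inequality and (5) give $\mathbb EY=O(M/\log(1/r))$. ∎

**Lemma 2.** *We have $\mathbb E[\![K^2]\!]=O(1)$, $[\![K+I]\!]=o_M(1)$ and $[\![S^2]\!]=o(1)$.*

*Proof.* Let $\chi$ be smooth and convex with $\chi(0)=\chi'(0)=0$. Apply Itô's formula to $\chi(H_{ij})$ until one of the two agents leaves, or until $T$, and charge the final value to that agent. Since $\sum_jH_{ij}\le2$ and $\Delta H\ge0$,
$$\mathbb E\Big[\!\Big[\sum_j\chi''(H_{ij})|N_{ij}|^2\Big]\!\Big]\le4\|\chi'\|_\infty+2\,\mathbb E\Big[\!\Big[|\alpha_i|\sum_j\chi'(H_{ij})|N_{ij}|\Big]\!\Big].$$
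For $\chi(h)=h^2/2$, Cauchy–Schwarz and (5) give $\mathbb E[\![\sum_j|N_{ij}|^2]\!]=O(1)$. This proves the first claim. The second follows from $K_i\ge caM^{4/5}I_i$.

Now take $\chi''\ge1$ on $[0,h]$ and $\chi'\le2h$, with $h=H(r_1)$. By (7), $\sum_j|N_{ij}|\le1+(n_0\sum_j|N_{ij}|^2)^{1/2}$. Hence $\mathbb E[\![\sum_{j\ne i'}|N_{ij}|^2]\!]=O(h\sqrt{n_0})$. The non-partners within $r_0$ therefore contribute $O(hn_0^{3/2})\to0$ to $\mathbb E[\![S^2]\!]$. The others are covered by (7). ∎

We call $\mathfrak n_i$ *negligible* if $[\![|\mathfrak n|]\!]=o(1)$. Put
$$L_i=1+K_i+\sum_{j\in\{i,i'\}}(|\alpha_j|+|Z_j|+S_j),$$
where $Z_j=(Z_{jk})_k$. Then $\mathbb E[\![L^2]\!]=O(1)$ and $|z_i|+|\delta_i|\le CL_i$. By Lemma 2, (7) and symmetry in $i,j$, the following are negligible:
$$S_iL_i,\qquad\sum_{j\ne i'}(H_{ij}+|N_{ij}|)L_j,\qquad\sum_{j\ne i'}H_{ij}(L_i^2+L_j^2).\tag{8}$$
In particular, any $O(L_i)$ term that occurs only while $i$ has a partner is negligible.

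**Lemma 3.** *Put $J_i=F_hN_{ii'}\cdot(\delta_i-\delta_{i'})$. For smooth $\chi$ with $\chi(0)=0$, the drift of $\sum_j\chi(w_{ij})$ between departures is*
$$\chi'(0)\rho_{\theta_i}+O(a|e|)+\chi'(w_{ii'})J_i+\chi''(w_{ii'})F_h^2K_i^2+\mathfrak n_i.\tag{9}$$
*Moreover,*
$$\begin{aligned}\delta_i&=v_iz_{ii}+\gamma_i+O(|y_i|+S_i),\\ \operatorname{drift}(y_i)&=J_i+O(|y_i|+|z_i|+|\gamma_i|+a|e|)+\mathfrak n_i.\end{aligned}\tag{10}$$

*Proof.* The $s$-derivatives of $\Theta=\chi\circ F$ are $O(h)$. So $\chi(w_{ij})$ has drift
$$\Theta_h\Big[\frac{a_M}MU_\ell(X_i-X_j)+N_{ij}\cdot(\alpha_i-\alpha_j)\Big]+\Theta_{hh}|N_{ij}|^2+O\big(|N_{ij}|+H_{ij}(1+|\alpha_i|+|\alpha_j|)\big).$$
On the support of $U_\ell$ we have $\Theta_h=\chi'(0)\Phi(u_1+u_2)+o(1)$. The $U_\ell$ terms therefore sum to the first two terms of (9). All other terms with $j\ne i'$ are negligible by (8).

For the partner, with $s=v_i+v_{i'}$,
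$$\alpha_i-\alpha_{i'}=\delta_i-\delta_{i'}-sF_hN_{ii'}+O(1),\qquad\Theta_{hh}=(\chi''+s\chi')F_h^2.$$
The two terms containing $s$ cancel, which proves (9).

Write $\pi_i=V_i/v_i$, and let $\zeta_i$ be its coefficient of $dW_i$. Then
$$Z_{ii}=v_i\zeta_i+\pi_i\nabla u_{\theta_i},\qquad\zeta_i=z_{ii}-F_hN_{ii'}+O(S_i).$$
This gives the first line of (10). Since $V_i$ is a martingale, (3) shows that $\pi_i$ has drift
$$-\pi_i\rho_{\theta_i}-\big[\pi_i(\alpha_i-\nabla u_{\theta_i})+\zeta_i\big]\cdot\nabla u_{\theta_i}/v_i.$$
Adding (9) with $\chi(w)=w$ gives the second line. ∎

The next lemma concerns one encounter and is the only place where (4) enters the upper bound. Let $(v_1,v_2)$ range over a compact set on which $q$ is admissible. Let $y=(y_1,y_2)$ range over a bounded set, and let $w\in[0,1]$. Take Euclidean vectors $z_1,z_2,k_1,k_2$ with $k_1\perp k_2$ and $|k_1|=|k_2|$. Put
$$k=k_1+k_2,\quad\bar k=k_1-k_2,\quad s=v_1+v_2,\quad\bar s=v_1-v_2,\quad J=v_1z_1\cdot k_1+v_2z_2\cdot k_2.$$
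Let $\mathcal Lf$ be the Itô drift of $f(y,w)$ when $dy_n=J\,dt+z_n\cdot dW$ and $dw=J\,dt+k\cdot dW$. For parameters $\lambda_1,\lambda_2>0$, set
$$R_n=(y_n^2+\lambda_n^2)^{1/2},\qquad R=(R_1^2+R_2^2)^{1/2},\qquad\Gamma_0=R_1^q+R_2^q.$$

**Lemma 4.** *For sufficiently small $\lambda_1,\lambda_2$ there is a function $\Gamma(y,w;\lambda,v)$ with the following properties, whose constants do not depend on $\lambda$. It is $C^2$ for $w>0$ and nondecreasing in each $\lambda_n$. It satisfies $\Gamma\asymp R^q$, $|\nabla_y\Gamma|\le CR^{q-1}$, $|\Gamma_w|\le CR^q$, and*
$$\mathcal L\Gamma\ge c\Big(\sum_nR_n^{q-2}|z_n|^2+R^q|k|^2\Big).\tag{11}$$
*For small $w$, the difference $\tilde\Gamma=\Gamma-\Gamma_0$ does not depend on $v$, and*
$$\begin{gathered}|\tilde\Gamma|\le CwR^q,\qquad|\nabla_y\tilde\Gamma|\le Cw,\qquad|\nabla_y\tilde\Gamma_w|\le C,\\ \nabla_y^2\tilde\Gamma\ge-Cw,\qquad\partial\tilde\Gamma/\partial(\lambda_n^2)\ge-Cw,\qquad0\le\tilde\Gamma_{ww}\le Cw^{1/q-1}.\end{gathered}\tag{12}$$
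*For the remaining $w$, its derivatives of order at most two in $(y,w,v)$ are bounded.*

*Proof.* **Step 1: one error variable.** First let $y$ be a scalar with coefficient $z$. Replace $J$ by $J_0=\frac s2z\cdot k+\frac{\bar s}2z\cdot\bar k$, and call the resulting operator $\mathcal L_0$. Choose $\omega\in(0,\pi)$ such that $4\omega^2$ exceeds the left side of (4) on the compact set. Put
$$f(y,w)=\frac{e^{sy}-1}{s\,\Psi(w)},\qquad\Psi(w)=e^{sw/2}\cos^{1/p}\big(\omega(w-\tfrac12)\big),\qquad\nu=\frac{\Psi'}\Psi-\frac s2.$$
Then $|f|\asymp|y|$ and $\nu'+p\nu^2=-\omega^2/p$.

Let $\sigma=f_yz+f_wk$. Substituting $z=(\sigma-f_wk)/f_y$ gives
$$\mathcal L_0f=fA|k|^2+b_1\,\sigma\cdot k+b_2\,\sigma\cdot\bar k+b_3|\sigma|^2,\qquad A=-\tfrac12\Big(\nu'+\nu^2-\frac{s^2}4\Big).$$
The $b_n$ are smooth, and $(b_1,b_2)=(-\nu,\bar s/2)$ at $y=0$. At $y=0$ we therefore have
$$2(q-1)A-b_1^2-b_2^2=\frac{q-1}{4p}\big[4\omega^2+ps^2-p(p-1)\bar s^2\big]>0.\tag{13}$$
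In particular $A>0$. Let $\Gamma_1=\int_0^{|f|}x^{q-1}e^{\Lambda x}dx$. Then
$$\mathcal L_0\Gamma_1=|f|^{q-1}e^{\Lambda|f|}\Big[\operatorname{sgn}(f)\,\mathcal L_0f+\frac12\Big(\frac{q-1}{|f|}+\Lambda\Big)|\sigma|^2\Big].$$
Recall that $\bar k\perp k$ and $|\bar k|=|k|$. By (13), the bracket is at least $c(|f||k|^2+|\sigma|^2/|f|)$ for small $|f|$. For the other values of $f$ the same bound holds once $\Lambda$ is large, because $A>0$. Since $|z|\le C(|\sigma|+|y||k|)$,
$$\mathcal L_0\Gamma_1\ge c\big(|y|^{q-2}|z|^2+|y|^q|k|^2\big).$$

**Step 2: the inner function.** The difference $\bar y=y_1-y_2$ has no drift, and its coefficient is $\bar z=z_1-z_2$. For either $z=z_n$ we have $J=J_0+O(|k||\bar z|)$. Hence
$$\mathcal L\sum_n\Gamma_1(y_n,w)\ge c\sum_n\big(|y_n|^{q-2}|z_n|^2+|y_n|^q|k|^2\big)-C|y|^{q-2}|\bar z|^2.$$
Let $\psi\ge0$ be smooth and compactly supported, with $\psi(t)=t^2$ on $[-1,1]$. Define
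$$\Gamma_2=\sum_n\Gamma_1(y_n,w)+\epsilon|y_1|^q\psi\Big(\frac{\bar y}{\epsilon y_1}\Big)+\Lambda'|\bar y|^q,$$
omitting the middle term if $q=2$. Applying $\mathcal L$ to the middle term gives $\frac1{2\epsilon}\psi''|y_1|^{q-2}|\bar z|^2$, with an error of at most
$$C|y_1|^{q-2}\big(\sqrt\epsilon\,|z_1|^2+\sqrt\epsilon\,y_1^2|k|^2+\epsilon^{-1/2}|\bar z|^2\big).$$
Take $\epsilon$ small. Where $|\bar y|\le\epsilon|y_1|$, the middle term then dominates all negative multiples of $|\bar z|^2$. Elsewhere the last term does so for large $\Lambda'$. Thus $\mathcal L\Gamma_2\ge c(|y|^{q-2}|z|^2+|y|^q|k|^2)$, where now $z=(z_1,z_2)$.

We also have
$$\mathcal LR^q\ge cR^{q-2}|z|^2-CR^q|k|^2,\qquad\mathcal Lw^2\ge\tfrac12|k|^2-C|z|^2.$$
So $\Gamma^{\rm in}=\Gamma_2+c_0(R^q+\Lambda''|\lambda|^qw^2)$ satisfies (11), if we take $\Lambda''$ large and then $c_0$ and $|\lambda|$ small.

**Step 3: the outer function.** Put $\kappa=1/q$, $x=w/w_0$ and $\hat k=k/w_0$. The number $w_0\le1$ will be chosen last, and no constant in this step depends on it. For $x\le1$, define
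$$T_n=(R_n^2+x^{2\kappa}R^2)^{1/2},\qquad\Pi=xR^{q-1}(T_1+T_2),$$
$$\Gamma^{\rm out}=(1-C_1x)\Gamma_0+\Pi+C_2x^{1+\kappa}R^q.$$
Choose $C_1$ so that $\Pi+xR^q\le(C_1-1)x\Gamma_0$. Differentiation gives
$$|\nabla_y\Pi|\le CxR^{q-1},\quad|\Pi_x|\le CR^q,\quad|\nabla_y\Pi_x|\le CR^{q-1},\quad|\Pi_{xx}|\le Cx^{\kappa-1}R^q,$$
$$\nabla_y^2\Pi\ge xR^{q-1}\sum_n\nabla_y^2T_n-CxR^{q-2}.$$
Each $T_n$ is a Euclidean norm of $(y,\lambda)$, so it is convex. If $R_n\le x^\kappa R$ and $x$ is small, then $T_n\asymp x^\kappa R$, and the other agent's coordinates carry a fixed fraction of this norm. In that case
$$\nabla_y^2T_n[z,z]\ge\big(cx^{-\kappa}|z_n|^2-C|z|^2\big)/R.$$
If instead $R_n>x^\kappa R$, then $R_n^{q-2}\ge x^{1-\kappa}R^{q-2}$. For small $x$ we conclude that
$$\nabla_y^2\Gamma^{\rm out}[z,z]\ge c\Big(\sum_nR_n^{q-2}|z_n|^2+x^{1-\kappa}R^{q-2}|z|^2\Big).$$
As long as $C_2x^\kappa\le1$, the first-order and mixed terms of $\mathcal L\Gamma^{\rm out}$ are at most $CR^{q-1}|z||\hat k|$ in absolute value. This is bounded by a quarter of the last display plus $Cx^{\kappa-1}R^q|\hat k|^2$, with $C$ independent of $C_2$. For large $C_2$, the second $x$-derivative of $C_2x^{1+\kappa}R^q$ dominates both this term and $\Pi_{xx}$. So there is $x_0>0$ such that on $[0,x_0]$ the function $\Gamma^{\rm out}$ satisfies (11), (12) and $\frac12\Gamma_0\le\Gamma^{\rm out}\le(1-x)\Gamma_0$.

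**Step 4: gluing.** Let
$$\Gamma^{\rm mid}=(1-x_0/2)(\Gamma_0+c_1R^q)(1+x)^{-\iota}.$$
For small $c_1$ and $\iota$, it is below $\Gamma^{\rm out}$ at $x=0$ and above it at $x=x_0$, by fixed factors. With $k_*=|k|/(w+w_0)$,
$$(1+x)^\iota\mathcal L\Gamma^{\rm mid}\ge cR^{q-2}|z|^2+c\iota R^qk_*^2-CR^{q-1}|z|(\iota k_*+|k|).$$
Fix $c_1$, then a small $\iota$, then a small $w_1$. The function $\Gamma^{\rm mid}$ then satisfies (11) whenever $w,w_0\le w_1$. Choose $c_2$ with $2c_2\Gamma^{\rm in}\le\Gamma^{\rm mid}$ for $x\le x_0$. Finally, choose $w_0$ so small that $c_2\Gamma^{\rm in}\ge2\Gamma^{\rm mid}$ at $w=w_1$.

Let $\mathsf m(A,A')$ be the average of $\max(A,tA')$ over a smooth density of $t$ that has mean $1$ and is supported very near $1$. This function is smooth for positive arguments, convex, nondecreasing and homogeneous. It equals the maximum outside a thin cone, and it preserves (11).

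Define $\Gamma$ as $\mathsf m(\Gamma^{\rm out},\Gamma^{\rm mid})$ for $x\le x_0$, as $\mathsf m(\Gamma^{\rm mid},c_2\Gamma^{\rm in})$ from there up to $w_1$, and as $c_2\Gamma^{\rm in}$ beyond. The definitions agree near the junctions, and the stated bounds follow from those of the pieces. ∎

**Lemma 5.** *Under the hypothesis of Theorem 3, for small $a$,*
$$\sup_t\frac1M\mathbb E\sum_{i\text{ active}}|y_i(t)|^q+\mathbb E\mathsf D\le C\big(\operatorname{res}(P)+\mathbb E\mathsf b+a\,\mathbb E[\![|e|^q]\!]\big)+o(1).$$

*Proof.* For small $a$ and large $M$, the pairs $(v_i,v_{i'})$ lie in a compact set on which $q$ is admissible. Put $\lambda_i^2=\lambda_0^2(\ell+\min\{D_i,1\})$, with $\lambda_0$ small. Summing over active agents, let
$$\mathcal G=\sum_iR_i^q+\sum_{i<j}\tilde\Gamma(y_i,y_j,w_{ij};\lambda_i,\lambda_j,v_i,v_j).$$
By (7) and Lemma 4, $\mathcal G\asymp\sum_iR_i^q$. The summands are $C^2$ in $y$ and the positions even where $H=0$, because $|\nabla H|^2\le C_{M,\ell}H$. We bound the drift of $\mathcal G$ from below in three parts.

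*An agent without a partner.* By (10) and Young's inequality, $R_i^q$ has drift at least
$$cR_i^{q-2}|z_i|^2-C(R_i^q+|\gamma_i|^2+a|e|^q)-|\mathfrak n_i|.\tag{14}$$

*Two partners.* Their terms add up to $\Gamma$. Let $k_1$ be $F_hN_{ii'}$ placed in the coordinates of $W_i$, and let $k_2$ be $-F_hN_{ii'}$ placed in those of $W_{i'}$. By (10),
$$J_i=J+O\big(K_i(|\gamma_i|+|\gamma_{i'}|)\big)+\mathfrak n_i.$$
The variation of $v_i,v_{i'}$ contributes $O(L_i)$, which is negligible. The growth of $\lambda_i,\lambda_{i'}$ only increases $\Gamma$. Up to negligible terms, the drift is thus at least $\mathcal L\Gamma-CR^{q-1}K_i(|\gamma_i|+|\gamma_{i'}|)$. By (11), this is at least the sum of two expressions (14).

*Other pairs.* Here $w_{ij}$ is small and (12) applies. The $\tilde\Gamma_{ww}$ term is nonnegative. The terms containing $U_\ell$ total at most $CaB\sum_iR_i^q$ in absolute value, by (6). The negative parts of all remaining terms are negligible by (8).

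Next consider jumps. A retirement changes $\mathcal G$ by $O(1)$. At a regular contact $V_i=0$ and $w_{ii'}=1$, so $y_i=o(1)$ by (7). Such a contact changes $\mathcal G$ by $O(\lambda_i^q+\lambda_{i'}^q)+o(1)$. At time $T$ we have $y_i=\Omega_i$, whose average is $o(1)$ by Lemma 1 and (7).

Apply Itô's formula to $e^{C't}\mathcal G$ with $C'$ large. We obtain
$$\begin{aligned}&\sup_t\frac1M\mathbb E\sum_iR_i(t)^q+\mathbb E[\![R_i^{q-2}(|z_i|^2+R_i^2)]\!]\\&\qquad\le C\big(\operatorname{res}(P)+\mathbb E\mathsf b+a\,\mathbb E[\![|e|^q]\!]+\lambda_0^q\,\mathbb E\mathsf D\big)+o(1),\end{aligned}$$
with $C$ independent of $\lambda_0$. By (10), the same bound holds for $\mathbb E[\![\lambda_i^{q-2}|\delta_i|^2]\!]$, which is at least $c\lambda_0^{q-2}\,\mathbb E\mathsf D$. For small $\lambda_0$ this absorbs the last term in the bracket. ∎

**Lemma 6.** *Let $\varphi$ be deterministic and independent of $M$, with values in a compact subset of $(0,1]$. Suppose it is $C^{1,2}$ apart from finitely many downward jumps in time, and $(\partial_t+\frac12\Delta)\varphi\le C(\varphi+|\nabla\varphi|)$. Then for every $\sigma>0$,*
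$$[\![\varphi^{2-p}|\delta|^2]\!]\le\sigma\Big(\int\varphi^p\,d\mu_0+[\![\varphi^{p-2}|\nabla\varphi|^2+\varphi^p]\!]\Big)+C_\sigma\mathsf D+o_M(1).$$
*The sums may be restricted to one population and the integrals to $[0,t]$.*

*Proof.* Put $x=D/(\sigma\varphi^{2p-2})$ and $\Xi(\varphi,D)=\sigma\varphi^pe^{-x}$. Then
$$\Xi_D=-\varphi^{2-p}e^{-x},\qquad0\le\Xi_\varphi\le C\sigma\varphi^{p-1},\qquad|\Xi_{\varphi\varphi}|\le C\sigma\varphi^{p-2}.$$
Apply Itô's formula to $\frac1M\sum_i\Xi(\varphi,D_i)$, using $\alpha_i=\nabla u_{\theta_i}+\delta_i+O(K_i)$. All jumps are downward. The martingale has variance $O(1/M)$, and the $K_i$ terms are $o_M(1)$. Hence
$$[\![\varphi^{2-p}e^{-x}|\delta|^2]\!]\le C\sigma\Big(\int\varphi^p\,d\mu_0+[\![\varphi^{p-2}|\nabla\varphi|^2+\varphi^p+\varphi^p|\delta|^2]\!]\Big)+o_M(1).$$
This controls the times when $x\le1$. When $x>1$, we have $\varphi^{2-p}\le C_\sigma\min\{D_i,1\}^{q/2-1}$, so these times contribute at most $C_\sigma\mathsf D$. Since $\varphi^p\le\varphi^{2-p}$, the term $\varphi^p|\delta|^2$ is absorbed for small $\sigma$. ∎

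The error in Lemma 6 is small in $L^1$. The lemma therefore also holds for a random choice of $\varphi$ from a finite family that does not depend on $M$. We use this twice.

**Lemma 7.** *For large $B$, we have $\mathbb E\mathsf b\le C\,\mathbb E\mathsf D/\log B+o(1)$.*

*Proof.* A retired agent can remove at most two active agents at a positive time. The fraction removed at time zero is $o_M(1)$. By Lemma 1, it remains to bound the fraction $\mathsf b'$ retired in crowds of the third kind. With probability tending to one, none of these occurs at time zero.

Suppose there are $n$ such crowds, so that $nBr^d\le\mathsf b'\le1$. Round the time of the $k$th crowd up to a point $t_k$ of $(r^2\mathbb N\cap[0,T])\cup\{T\}$. Let $\psi_k$ be a smooth cutoff that equals $1$ within distance $r$ of its cube and $0$ beyond distance $2r$. Fix $\theta$, let $\bar X$ be the diffusion with drift $\nabla u_\theta$, and set
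$$f(t,x)=r+B\sum_{k:t_k\ge t}\mathbb E\big[\psi_k(\bar X(t_k))\mid\bar X(t)=x\big].$$
The expectation is over $\bar X$ only. For fixed $r$ there are finitely many possible functions $f$. We have $f\ge cB$ at each of the retirements. Also $\int f\,d\mu_{\theta,0}\le r+C\mathsf b'+o_M(1)$, since $\bar X$ keeps a bounded density.

Let $\chi(0)=0$ and $\chi'(f)=(1+f^{p-1})^{-1/(p-1)}$, and put $\varphi=f/(1+f)$. Then $\chi$ is concave, $\chi\asymp\log(1+f)$, and
$$\frac{\chi'^2}{|\chi''|}\asymp\varphi^{2-p},\qquad\varphi^{p-2}|\nabla\varphi|^2\le C|\chi''||\nabla f|^2,\qquad\varphi^p\le C\chi.$$
Itô's formula for $\chi(f)$, summed over population $\theta$, gives
$$\begin{aligned}&\sup_t\int\chi\,d\mu_{\theta,t}+\frac1M\sum_{\text{retirements}}\chi+[\![|\chi''||\nabla f|^2]\!]\\&\qquad\le C\int f\,d\mu_{\theta,0}+C[\![\varphi^{2-p}|\delta|^2]\!]+o_M(1).\end{aligned}$$
Apply Lemma 6 with a small $\sigma$, and absorb its bracket terms on the left. Summing over $\theta$ gives
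$$c\,\mathsf b'\log B\le C(r+\mathsf b'+\mathsf D)+o_M(1).$$
The claim follows for large $B$. ∎

**Lemma 8.** *We have $\sup_t\mathbb E\|e(t)\|_q^q\le C_B\,\mathbb E(\mathsf D+\mathsf b)+o(1)$.*

*Proof.* Fix $t$, $\theta$ and a smooth $\psi$ with $0<\psi\le1$. On $[0,t]$, solve
$$\big(\partial_t+\tfrac12\Delta+\nabla u_\theta\cdot\nabla-\rho_\theta\big)\varphi=0,\qquad\varphi(t)=\psi.$$
Then $0<\varphi\le1$ and $\int\psi\,m_\theta(t)=\int\varphi(0)m^0_\theta$. All brackets below run over $[0,t]$. Multiplying the equation by $\varphi^{p-1}$, integrating, and using (6) gives
$$\int\varphi^p\,d\mu_0+[\![\varphi^p+\varphi^{p-2}|\nabla\varphi|^2]\!]\le C_B\|\psi\|_p^p+o(1).\tag{15}$$

Apply (9) to $\frac1M\sum_{\theta_i=\theta}\varphi\,(1-\Omega_i)$. At a regular contact $1-\Omega_i=o(1)$, so the jumps total $O(\mathsf b)+o(1)$. The martingale is $o_M(1)$, because its coefficient of $dW_j$ is at most $C_\psi(1+K_j+S_j)/M$. The terms $(K_i+S_i)|\nabla\varphi|$ are negligible by Lemma 2 and (15). Lemma 1 removes $\Omega_i$ at both endpoints. Thus
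$$\Big|\int\psi\,d\mu_{\theta,t}-\int\psi\,m_\theta(t)\Big|\le C[\![\varphi|e|+|\delta||\nabla\varphi|+\varphi|J|]\!]+C\mathsf b+o(1).\tag{16}$$
The same argument for $\frac1M\sum_i\varphi^p\sum_j(w_{ij}-w_{ij}^2)$ gives
$$[\![\varphi^pK^2]\!]\le C[\![\varphi^p(1+|\delta|^2)]\!]+C\mathsf b+o(1).\tag{17}$$
Here $\chi''=-2$ supplies the left side. The terms in which derivatives fall on $\varphi^p$ are negligible by (7), (15) and Lemma 2. We also used that, for large $M$, the values of $\varphi$ at two partners differ by a factor of at most two.

By Young's inequality, the bracket in (16) is at most
$$\sigma[\![\varphi^p+\varphi^{p-2}|\nabla\varphi|^2+\varphi^pK^2]\!]+C_\sigma[\![|e|^q+\varphi^{2-p}|\delta|^2]\!].$$
Use (17), then Lemma 6 with a much smaller parameter, and then (15) and (6). For any $\sigma>0$, the left side of (16) is at most
$$\sigma\|\psi\|_p^p+C_{\sigma,B}\Big(\mathsf D+\mathsf b+\int_0^t\|e\|_q^q\Big)+o(1).$$
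The errors that depend on the smoothness or the minimum of $\psi$ vanish as $M\to\infty$ and $r\to0$. The other errors are uniform in $\psi$. So the bound holds simultaneously over any finite family of functions $\psi$ that depends only on $\ell$ and $B$.

The functions $\psi=\ell+c_BU_\ell*(e_\theta(t)_\pm)^{q-1}$ take values in $(0,1]$ for a suitable $c_B$. They lie in a precompact family, so we may replace them by members of a finite $\ell$-net in the supremum norm. For these functions, the left side of (16) is $c_B\|e_\theta(t)_\pm\|_q^q+O(\ell)$, and $\|\psi\|_p^p\le C\|e(t)\|_q^q+O(\ell)$. Choose $\sigma$ small, and sum over signs and populations. All errors are uniform in $t$, so Gronwall's inequality finishes the proof. ∎

### Proof of Theorem 1

Fix $M$ and the populations. Constants in this proof may depend on $M$. Under $P_0$, consider
$$dV_i^n=\sum_jZ_{ij}^n\cdot(dX_j-\alpha_j^n\,dt),\qquad\alpha_j^n=\min\{1,n/|Z^n|\}^2Z_{jj}^n,\qquad V_i^n(T)=\xi_i.$$
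The driver is Lipschitz, so there is a unique square-integrable solution [19]. It is a bounded martingale under the law $P^n$ with drift $\alpha^n$. Hence $\int Z^n\,dW$ and $\int\alpha^n\cdot dW$ are bounded in $\mathrm{BMO}(P^n)$, uniformly in $n$.

We use two facts from [20, Chapters 2–3]. For a change of measure given by the stochastic exponential of a BMO martingale, the conditional densities in both directions are bounded in some $L^k$ with $k>1$. Also, the Girsanov transform is bounded on BMO. All constants depend only on the BMO norm. In particular, all $P_0$-moments of $\int|Z^n|^2dt$ are bounded in $n$.

By uniqueness, $V^n_i$ is a function of time, positions and the set of remaining agents. Take a parabolic cylinder before time $T$ that contains no contact configuration. On at least half of its final slice, this function lies on one side of the midpoint of its range over the cylinder. From any point of the half-size cylinder with the same initial time and centre, Brownian motion stays inside and ends in that part of the slice with probability at least $c$. The same holds under $P^n$ with a smaller constant, independent of $n$. The martingale property then reduces the oscillation by a fixed factor.

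The functions are therefore locally equicontinuous, and a subsequence converges locally uniformly. Along it, $V^n(\tau)$ converges almost surely to some $\zeta$ when $\tau$ is $T$ or a removal time. There are at most $M+1$ such times, and they are predictable.

Let $\tau'$ belong to a sequence announcing $\tau$, and put $\zeta'=\mathbb E_0[\zeta\mid\mathcal F_{\tau'}]$. On $[\tau',\tau]$, Hölder's inequality gives
$$|V^n(t)-\zeta'|\le C\,\mathbb E_0\big[|V^n(\tau)-\zeta'|^{k'}\mid\mathcal F_t\big]^{1/k'},$$
where $k'$ is conjugate to $k$. Since $\zeta'\to\zeta$ as $\tau'\uparrow\tau$, Doob's inequality shows that $V^n$ is uniformly Cauchy on $[0,T]$ in probability.

Itô's formula for $|V^n-V^{n'}|^2$ and the moment bounds now show that $Z^n$ is Cauchy in $L^2$. The limit solves the equation with $\alpha_j=Z_{jj}$ and remains in BMO. Girsanov's theorem gives an equilibrium. ∎

### Proof of Theorem 2

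Let $\mathcal C$ be the set of $\rho\ge0$ of norm at most one in the parabolic Hölder space $C^{1/4,1/2}$. For $\rho\in\mathcal C$, the substitution $f=e^{2u_\theta}$ turns the first equation of (3) into
$$\partial_tf+\tfrac12\Delta f=\rho_\theta f\log f.$$
By the maximum principle, $u_\theta$ has the sign of $g_\theta$, and $e^{-T}\min|g_\theta|\le|u_\theta|\le\max|g_\theta|$.

The Schauder estimates [21, Chapter IV] show that $u$ is bounded in $C^{5/4,5/2}$ and depends on $\rho$ in a Lipschitz way. The same then holds for the solution $m\ge0$ of the linear second equation. The update therefore has the form $\rho\mapsto a\mathcal T(\rho)$, with $\mathcal T$ nonnegative, bounded and Lipschitz on $\mathcal C$. For small $a$ it is a contraction of $\mathcal C$, and its fixed point is $O(a)$. The bounds on $u$ and $m$ are uniform in $a$. ∎

### Proof of Theorem 3

Let $\bar{\mathsf D}$, $\bar{\mathsf b}$ and $\bar e$ be the iterated upper limits of $\mathbb E\mathsf D$, $\mathbb E\mathsf b$ and $\sup_t\mathbb E\|e(t)\|_q^q$. They are finite by (5), (6) and Lemma 2. Lemmas 5, 7 and 8, together with (6), give
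$$\bar{\mathsf D}\le C(\varepsilon+\bar{\mathsf b}+aB\bar e),\qquad\bar{\mathsf b}\le\frac{C\bar{\mathsf D}}{\log B},\qquad\bar e\le C_B(\bar{\mathsf D}+\bar{\mathsf b}).$$
Choose $B$ large and then $a_0$ small. It follows that $\bar{\mathsf D}+\bar{\mathsf b}+\bar e\le C\varepsilon$.

The quantity inside the first expectation of the theorem is at most
$$\|e_\theta(t)\|_q+\mathsf b+2\|\psi-U_\ell*\psi\|_\infty.$$
This proves the first bound. The value error is at most $C(|y_i|+\Omega_i)$ for an active agent, zero after a regular contact, and bounded for a retired agent. The second bound follows from Lemmas 1 and 5 and (7). ∎

### Proof of Theorem 4

Fix $B$ as in Lemma 7. Choose $\omega>\pi$ such that the left side of (4) exceeds $4\omega^2$ on a compact neighbourhood of $(g_1,g_2)$. Let $\vartheta>0$ be small.

In this proof, $(u,m,\rho)$ solves (3) at density $(1-\vartheta)a$, while the game has density $a$. This solution is constant in space. For small $a$, the pair $(u_1,u_2)$ stays in the chosen neighbourhood. We construct a profile that follows this solution with residual $O(\vartheta^q)$.

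**Step 1: the profile.** Each pair of active opponents carries a continuous process $\tilde w_{ij}$ with three phases.

Until $w_{ij}$ first reaches $\frac12$, put $\tilde w_{ij}=F((1-\vartheta)H_{ij},v_i+v_j)$.

At that moment a *detour* starts. Record $y_0=w_{ij}-\tilde w_{ij}\asymp\vartheta$, and freeze $s=v_i+v_j$ and $\bar s=v_i-v_j$. With $k,\bar k$ as in the proof of Lemma 5, start three processes from zero:
$$dx_1=k\cdot dW,\qquad dx_2=\bar k\cdot dW,\qquad d\varsigma=|k|^2dt.$$
In the clock $\varsigma$, the pair $(x_1,x_2)$ is a stopped planar Brownian motion. Put
$$\nu=-\frac{\bar s}{2(q-1)},\qquad\mu=\frac{\nu^2}2-\frac{\bar s\nu}2-\frac{s^2}8-\frac{\omega^2}2,\qquad\mathcal N=e^{\nu x_2-\mu\varsigma},$$
$$y=y_0\,e^{sx_1/2}\cos(\omega x_1)\,\mathcal N,\qquad\tilde w_{ij}=w_{ij}-y.$$

The detour ends when $|x_1|=\pi/(2\omega)$, where $y=0$. From then on, $\tilde w_{ij}=w_{ij}$.

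An active agent with a partner takes $\alpha_i$ equal to $-v_i$ times the coefficient of $dW_i$ in $d\tilde w_{ii'}$. All other agents take $\alpha_i=0$. In addition to the earlier rules, we retire:

- agents that have a partner at time zero;
- both agents of a detour, if $y_0(\mathcal N+\int\mathcal N\,d\varsigma)$ reaches a small constant $c_0$ or the detour lasts for time $\ell$;
- any agent for which $\int|\alpha_i|^2dt$ reaches $\vartheta^{-q}$.

Substituting $dW=dX-\alpha\,dt$ gives equations with Lipschitz coefficients up to these stopping times. So $\alpha$ is an adapted functional of $X$, bounded for fixed $M$, and Girsanov's theorem defines a profile. It satisfies $|\alpha_i|\le CK_i$. For fixed $\vartheta$ it also satisfies (5), so Lemmas 1 and 2 apply.

**Step 2: drifts.** In the first and third phases, the cancellation in Lemma 3 shows that $\tilde w_{ii'}$ has drift $O(1)$. During a detour, the choice of $\mu$ gives $y$ the drift
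$$\tfrac12\big(s\,\partial_{x_1}y+\bar s\,\partial_{x_2}y\big)|k|^2.$$
By the computation in Lemma 3, the drift of $w_{ii'}$ is the same expression with the current values of $s,\bar s$, plus $O(1)$. Hence $\tilde w_{ii'}$ has drift $O(1+\ell K_i^2)$, which is negligible.

Moreover, $w_{ii'}=\frac12+x_1+O(c_0+\ell)$ during a detour. Since $\omega>\pi$, it stays in a compact subset of $(0,1)$ if $c_0$ is small. Regular contact can therefore occur only in the third phase, where $\tilde w_{ii'}=1$.

The sum of $\tilde w_{ij}$ over those $j$ in the first phase is nonnegative and has drift at most $C+\mathfrak n_i$. Its jumps are downward, and it drops by at least $\frac14$ when a detour starts. So the expected number of detours is at most $(C+o(1))M$. Pairs beyond the first phase thus contribute $o_M(1)$ to the $U_\ell$ terms. It follows that
$$\tilde\Omega_i=\sum_j\tilde w_{ij}\quad\text{has drift}\quad\rho_{\theta_i}+O(a|e|)+\mathfrak n_i.\tag{18}$$

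**Step 3: retirements.** Extend $(x_1,x_2)$ to a planar Brownian motion in the clock $\varsigma$. Let $\varsigma_0$ be the first time that $|x_1|=\pi/(2\omega)$. Then $P(\varsigma_0>n)\le Ce^{-\omega^2n/2}$. By independence of $x_1$ and $x_2$,
$$\mathbb E\Big[1\{\varsigma_0>n\}\sup_{[n,n+1]}\mathcal N^q\Big]\le C\exp\Big(n\Big[\frac{q^2\nu^2}2-q\mu-\frac{\omega^2}2\Big]\Big).$$
The bracket equals
$$\frac{q-1}8\big[4\omega^2+ps^2-p(p-1)\bar s^2\big]<0.$$
By Minkowski's inequality, the supremum and the integral of $\mathcal N$ over $[0,\varsigma_0]$ are bounded in $L^q$. So a detour reaches the level $c_0$ with conditional probability at most $C\vartheta^q$. It lasts for time $\ell$ with probability $o_M(1)$, because $|k|\ge caM^{4/5}$.

Put $\tilde V_i=v_i(1-\tilde\Omega_i)$, with coefficient $\tilde Z_i$. Then $\alpha_i=\tilde Z_{ii}+O(S_i)$. These processes are bounded, have drift $O(a|e|)+\mathfrak n_i$, and have jumps of total size $O(M)$. Itô's formula for $\tilde V_i^2$ gives $\mathbb E[\![|\alpha|^2]\!]\le C+o(1)$, with $C$ independent of $\vartheta$. The last retirement rule thus affects an expected fraction of at most $C\vartheta^q+o(1)$.

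The proof of Lemma 7 applies with $\delta=0$, since $\alpha_i=\nabla u_{\theta_i}+O(K_i)$. The proof of (16) applies with $\tilde\Omega$ in place of $\Omega$ and with $\delta=J=0$, by (18). The end of the proof of Lemma 8, with exponent two, then gives
$$\mathbb E\mathsf b+\sup_t\mathbb E\|e(t)\|_2^2\le C\vartheta^q+o(1).$$

**Step 4: conclusion.** The difference $V_i-\tilde V_i$ is $o(1)$ at regular contacts, and on average at time $T$. Apply Itô's formula to $e^t(V_i-\tilde V_i)^2$ while $i$ is active. This gives
$$\frac1M\sum_i\mathbb E|V_i(0)-u_{\theta_i}(0)|^2+\mathbb E[\![|Z_i-\tilde Z_i|^2]\!]\le C\vartheta^q+o(1).$$
After retirement, an agent has $\alpha_i=0$, and the conditional expectation of $\int|Z_{ii}|^2dt$ is bounded. After removal, $\alpha_i=Z_{ii}=0$. Fixing $\ell$ and then $r$ small enough, we obtain
$$\limsup_M\operatorname{res}(P_M)\le C\vartheta^q.$$

The two populations have the same hazard rate $\rho$, and $u_\theta(0)=g_\theta e^{-\int\rho\,dt}$. Also $P(\tau_i>T)=\mathbb E[V_i(0)/g_{\theta_i}]$. The expected surviving fraction is therefore $e^{-\int\rho\,dt}+O(\vartheta^{q/2})$ in the limit.

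Let $\rho^a$ be the hazard rate at the true density $a$, so that the surviving mass in the statement of the the theorem is $e^{-\int\rho^a\,dt}$. The fixed-point equation in the proof of Theorem 2 gives
$$\rho^a-\rho=\vartheta a\big(\tfrac12\Phi(g_1+g_2)+O(a)\big).$$
The surviving fraction thus exceeds the prediction by at least $ca\vartheta-C\vartheta^{q/2}$. Since $q>2$, this is at least $\frac12ca\vartheta$ for small $\vartheta$. Taking $\vartheta=(\varepsilon/C)^{1/q}$ completes the proof. ∎

##
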